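# Complexity analysis of a randomized interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems with low off-diagonal rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted linear complementarity problem with an $n\times n$ $P_*(\kappa)$-matrix, a nonnegative weight vector and a given strictly feasible point. The matrix is supplied with factorizations, of rank at most $k$, of its off-diagonal blocks along a partition tree of height $O(\log n)$. Every matrix has such a representation with $k\le n/2$, and $k$ is small for banded, bounded-treewidth, quasiseparable and diagonal-plus-low-rank matrices. We give a randomized interior-point algorithm that finds an $\varepsilon$-approximate solution in an expected number of
$$O\big(\sqrt{1+\kappa}\;n\,k^2\log^7 n\cdot\Lambda\big)$$
operations on real numbers, where $\Lambda$ is logarithmic in $n$, $1/\varepsilon$, the largest weight and the initial complementarity products. Up to logarithms, this is the cost of solving $\sqrt{1+\kappa}$ Newton systems with a hierarchical direct solver. The algorithm does not need to know $\kappa$.

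*2020 Mathematics Subject Classification.* Primary: 90C33; Secondary: 90C51, 68W20.

*Key words and phrases.* Interior-point algorithm, $P_*(\kappa)$-weighted linear complementarity problem, off-diagonal rank, arithmetic complexity.

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for nonnegative vectors $x$ and $s=Mx+q$ whose componentwise product is a prescribed vector $\omega$. The case $\omega=0$ is the linear complementarity problem (LCP). Nonzero weights arise in equilibrium models such as the Fisher market [18].

Kojima et al. [14] introduced $P_*(\kappa)$-matrices, and the classical bound for interior-point algorithms (IPAs) on $P_*(\kappa)$-LCP is $O((1+\kappa)\sqrt nL)$ iterations [14, 16]. Potra treated monotone [18] and sufficient [19] WLCPs, the latter with a bound linear in $1+\kappa$. Asadi et al. [2] gave a full-Newton step IPA for the monotone case. Chi, Yang and Chen [3] studied a predictor-corrector IPA for $P_*(\kappa)$-WLCP under the assumption $0<\omega\le x^0s^0$. Their bound is $O((1+\kappa)\varrho\sqrt n)$ iterations times a logarithm, where $\varrho=\max x^0s^0/\min\omega$.

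The dependence on $\kappa$ was improved recently for $\omega=0$. E.-Nagy and Végh [8] replaced $\kappa$ by its best value under row scaling. Ma, Végh and Vladu [15] showed that $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps reduce the gap by a constant factor.

Large problems usually have structure. If the off-diagonal blocks of $M$ have rank at most $k$, one Newton system costs $nk^2$ operations up to logarithms [1]. The iteration bounds above then give a total cost of order at least $n^{3/2}$. Costs nearly linear in $n$ are known for linear programs of small treewidth (Dong, Lee and Ye [7]) and for convex quadratic programs of small treewidth or rank (Gu, Song and Zhang [9]). These methods descend from Karmarkar's partial updating [11]. They use convexity to tolerate an outdated scaling, whereas for a $P_*(\kappa)$-matrix the resulting error can be magnified by a factor of order $\sqrt{1+\kappa}$.

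We avoid this error by following, exactly, a randomly perturbed polygonal version of the weighted central path. Table 1 compares the costs. It omits logarithms and charges $nk^2$ for a Newton system.

**Table 1.** Arithmetic cost for off-diagonal rank $k$

| Algorithm | Weights | Cost |
|---|---|---|
| [14, 16] | $\omega=0$ | $(1+\kappa)\,n^{3/2}k^2$ |
| [3] | $0<\omega\le x^0s^0$ | $(1+\kappa)\varrho\,n^{3/2}k^2$ |
| [15] | $\omega=0$ | $\min\{(1+\kappa)n^{3/2},\sqrt{1+\kappa}\,n^{17/8}\}\,k^2$ |
| Algorithm 1 (expected cost) | $\omega\ge0$ | $\sqrt{1+\kappa}\;n\,k^2$ |

Given a strictly feasible point and the factorized blocks, our contributions are as follows.

1. The expected cost is nearly linear in $n$ and proportional to $\sqrt{1+\kappa}$. In Table 1 it improves on [3] by the factor $\varrho\sqrt{n(1+\kappa)}$, and on [15] by $\min\{\sqrt{n(1+\kappa)},n^{9/8}\}$.
2. One analysis covers sparse, low-rank and dense rank-structured matrices, and their sums.
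3. Zero weights are allowed, and no relation between $x^0s^0$ and $\omega$ is required.

The gain is in arithmetic cost, since the algorithm takes many very cheap steps. The exponent $1/2$ of $\kappa$ is that of [15]. We count unit cost for arithmetic, comparisons, square roots, exponentials, logarithms and uniform random draws, and all comparisons with earlier work use classical matrix multiplication.

Several ingredients have precedents. Following a piecewise linear path by rank-one updates goes back to Katzenelson [12]. Exponential perturbations were used to count pivots in [13, 4], and memorylessness is used much as in [17]. Detecting changed coordinates along a tree is in the spirit of [7].

Section 2 presents the algorithm, Section 3 analyzes it, Section 4 gives examples and Section 5 concludes. Products, quotients and roots of vectors are componentwise, $e$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. A dot denotes $d/dt$. We assume $n\ge2$.

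## 2. IPA for $P_*(\kappa)$-WLCP

### 2.1. The problem and the matrix structure

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\ge0$, we seek $(x,s)$ with
$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0. \tag{1}$$
Here $M$ is a $P_*(\kappa)$-matrix, that is,
$$w^TMw\ge-4\kappa\sum_i\max\{w_i(Mw)_i,0\}\qquad\text{for all }w\in\mathbb R^n. \tag{2}$$
Principal submatrices inherit (2). Put $K=\sqrt{1+4\kappa}$ and $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$. A point of $\mathcal F^0$ is an *$\varepsilon$-approximate solution* if $\|xs-\omega\|\le\varepsilon$. We write $v=\sqrt{xs}$ and $\nu=\sqrt\omega$.

**Definition 2.1.** A *partition tree* is a binary tree whose root is $\{1,\dots,n\}$, whose leaves are singletons, and in which each inner node is the disjoint union of its two children. The matrix $M$ is *given with off-diagonal rank $k\ge1$* if its diagonal is given and, for each ordered pair of siblings $C,C'$, we are given a factorization
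$$M_{CC'}=U_CV_{C'}^T$$
whose factors have at most $\min\{k,|C'|\}$ columns.

The restriction to $|C'|$ columns loses nothing, since one may take $V_{C'}=I$. We denote the height of the tree by $d$ and put $m=2+kd$.

### 2.2. The polygonal path and the search directions

The basic step is a *move*. Its input is a point $(\bar x,\bar s)\in\mathcal F^0$, with $\bar v=\sqrt{\bar x\bar s}$, a target $\hat v$ and a number $\tau$ such that
$$0<\tau\le\min\bar v,\qquad \|\hat v-\bar v\|_\infty\le\tau/2. \tag{3}$$
Let $u(t)=(1-t)\bar v+t\hat v$. The equation $\sqrt{xs}=u(t)$ is the square-root form of the path used by Darvay [5]. We replace its left side by a minimum of affine functions.

For $j\in\mathbb Z$ define
$$h_i=\frac14\sqrt{\frac{\tau}{\bar v_i}},\qquad \lambda_{ij}=\sqrt{\frac{\bar s_i}{\bar x_i}}\,\exp(jh_i),\qquad \ell_{ij}=\frac12\Big(\lambda_{ij}x_i+\frac{s_i}{\lambda_{ij}}\Big).$$
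For $x_i,s_i>0$ we have
$$\ell_{ij}=v_i\cosh\Big(\log\lambda_{ij}-\tfrac12\log(s_i/x_i)\Big). \tag{4}$$

Set $b=\tau/100$ and $\sigma=b/\log(6n)$. For each $i$, draw $\xi_i^0,\xi_i^1,\xi_i^2$ independently from the exponential distribution with mean $\sigma$, conditioned to be at most $b$. Divide the indices $j$ into three *classes*, with offsets
$$o_{ij}(t)=\begin{cases}t\,\xi_i^0,& j=0,\\ \xi_i^1,& j\text{ odd},\\ \xi_i^2,& j\ne0\text{ even}.\end{cases}$$
Consecutive indices lie in different classes. With $g_{ij}=\ell_{ij}+o_{ij}(t)$, the *polygonal path* is defined for $t\in[0,1]$ by
$$(x,s)\in\mathcal F^0,\qquad \min_{j\in\mathbb Z}g_{ij}=u_i(t)\quad(i=1,\dots,n). \tag{5}$$

For $J=(j_1,\dots,j_n)\in\mathbb Z^n$, let $(x^J(t),s^J(t))$ solve $s=Mx+q$ and $g_{i,j_i}=u_i(t)$ for all $i$. This system has the form
$$(M+D)x=f_0+tf_1,\qquad D=\operatorname{diag}(\lambda_{i,j_i}^2), \tag{6}$$
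where row $i$ depends on $J$ only through $j_i$. Its solution is affine in $t$, and its derivative is the search direction. The *slacks* of $J$ are the affine functions
$$r_i^\pm(t)=g_{i,j_i\pm1}-g_{i,j_i},$$
evaluated at $(x^J(t),s^J(t))$. We put $\rho_i=\min\{r_i^+,r_i^-\}$.

A move starts with $J=0$ and $t=0$, and increases $t$. When a slack $r_i^\pm$ decreases to zero, it replaces $j_i$ by $j_i\pm1$. We call this a *pivot*. The move returns the point reached at $t=1$.

### 2.3. New IPA for $P_*(\kappa)$-WLCP

> **Algorithm 1.**
>
> **Input:** $\varepsilon>0$ and $(x,s)=(x^0,s^0)\in\mathcal F^0$.
>
> **while** $\|xs-\omega\|>\varepsilon$ **do**
>
> 1. Put $v=\sqrt{xs}$ and $a=\min(v-\nu)$.
> 2. *(Centering step.)* If $\max(v-\nu)>\frac54a$, put $\tau=\min v$ and $\hat v=v+\frac12\tau e$.
> 3. *(Predictor step.)* Otherwise, put $\tau=a$ and $\hat v=\nu+\frac78\tau e$.
> 4. Replace $(x,s)$ by the result of a move with fresh random numbers, implemented as in Section 3.3.
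>
> **end**

## 3. Analysis of the IPA

We show that a move is well defined, estimate how much its slacks vary, and then implement it at a cost proportional to that variation.

### 3.1. The polygonal path

The first lemma collects standard consequences of (2); see [14], and compare [15, Theorem 1.1].

**Lemma 3.1.**

(i) *Let $\Delta s=M\Delta x$ and $\lambda>0$. Put $p=\frac12(\lambda\Delta x+\Delta s/\lambda)$ and $z=\frac12(\lambda\Delta x-\Delta s/\lambda)$. Then $\|z\|\le K\|p\|$. In particular, every principal submatrix of $M+D$ is nonsingular when $D$ is positive diagonal.*

(ii) *If $(x,s),(\bar x,\bar s)\in\mathcal F^0$, then $\bar s^Tx+\bar x^Ts\le K^2(x^Ts+\bar x^T\bar s)$.*

*Proof.* (i) We have $\Delta x_i\Delta s_i=p_i^2-z_i^2\le p_i^2$. Thus (2) gives $\|p\|^2-\|z\|^2\ge-4\kappa\|p\|^2$. In particular, $p=0$ forces $\Delta x=0$. The same argument applies to principal submatrices.

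(ii) Apply (2) to $x-\bar x$ and use $(x_i-\bar x_i)(s_i-\bar s_i)\le x_is_i+\bar x_i\bar s_i$. ∎

**Lemma 3.2.**

(i) *For any nonnegative values of the $\xi_i^c$ and any $t$, system (5) has at most one solution.*

(ii) *Suppose all $\xi_i^c\le b$. Then every solution of (5) satisfies*
$$u(t)-\tfrac{\tau}{32}e\le v\le u(t),\qquad h_i^2v_i>2b. \tag{7}$$
*At any positive point with $h_i^2v_i>2b$, the sequence $j\mapsto g_{ij}$ is strictly convex. The set $\Sigma$ of solutions $(x,s,t)$ is compact, and only finitely many $J$ attain the minima in (5) on $\Sigma$.*

*Proof.* (i) By (4), the minimum in (5) is attained. It is therefore strictly increasing in $x_i$ and in $s_i$. For the difference of two solutions, each $i$ has either $\Delta x_i=\Delta s_i=0$ or $\Delta x_i\Delta s_i<0$. Inequality (2) excludes the second case.

(ii) By (4), $v_i\le u_i\le v_i\cosh(h_i/2)+b$. Now $u_i\le\frac32\bar v_i$, $h_i^2\bar v_i=\tau/16$ and $\cosh(h_i/2)-1\le h_i^2/7$. Hence
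$$u_i-v_i\le\frac{3\tau}{224}+\frac{\tau}{100}\le\frac{\tau}{32}.$$
Since $u_i\ge\bar v_i/2$, we get $v_i\ge\frac{15}{32}\bar v_i$ and $h_i^2v_i\ge\frac{15}{512}\tau>2b$. Strict convexity follows from
$$g_{i,j+1}+g_{i,j-1}-2g_{ij}\ge2(\cosh h_i-1)\ell_{ij}-2b\ge h_i^2v_i-2b.$$
Lemma 3.1(ii) bounds $\Sigma$, and the lower bound on $v$ keeps it away from the boundary of the orthant. So $\Sigma$ is compact. A minimizing index satisfies $\ell_{ij}\le u_i$, and by (4) such indices are bounded on $\Sigma$. ∎

For a given $J$, call the variable $\xi_i^c$ belonging to the class of $j_i$ *active*, and the other two *passive*. The point $(x^J(t),s^J(t))$ depends only on the active variables.

**Lemma 3.3.** *With probability one, a move makes finitely many pivots, at distinct times, and its current point solves (5) for every $t$. Its output satisfies*
$$\hat v-\tfrac{\tau}{32}e\le v\le\hat v. \tag{8}$$

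*Proof.* Fix $J$ and its active variables. A slack of coordinate $i$ is a fixed affine function of $t$ plus $\xi$ or $t\xi$, where $\xi$ is a passive variable of $i$. Almost surely it is not identically zero, so it has at most one zero. If that zero is positive, the slacks of the other coordinates are almost surely nonzero there, because they involve independent passive variables. There are countably many $J$, so we may assume these properties for all of them.

We use the following observation.

$(*)$ Suppose the slacks of $J$ are nonnegative on an interval $I\subseteq[0,1]$. If $(x^J(t),s^J(t))$ solves (5) for one $t\in I$, then it does so for all $t\in I$.

Indeed, the set of such $t$ is closed because $\Sigma$ is compact. It is open in $I$ because positivity and the inequalities $h_i^2v_i>2b$ persist nearby, and a local minimum of a convex sequence is global.

At $t=0$ the point $(\bar x,\bar s)$ solves (5) with $J=0$ and positive slacks. By $(*)$, the move follows (5) up to its first pivot.

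Consider a pivot at time $t^*$, say from $j_i$ to $j_i+1$, and let $J'$ be the new index vector. The current point does not change. The slack $r_i^-$ of $J'$ vanishes at $t^*$. All its other slacks are positive, by strict convexity and the first paragraph.

Suppose this vanishing slack were decreasing. By $(*)$, the index $j_i+1$ would be minimizing at the solution of (5) just before $t^*$. This contradicts uniqueness, because the slack $r_i^+$ of $J$ is positive there. Hence the slack increases, and the move continues on an interval of positive length.

An index vector that has been left keeps a negative slack and never returns. So there are finitely many pivots. Finally, (8) is (7) at $t=1$. ∎

### 3.2. Some probabilistic estimates

Given $J$, evaluate
$$p_i=\ell_{i,j_i},\qquad z_i=\tfrac12\big(\lambda_{i,j_i}x_i-s_i/\lambda_{i,j_i}\big)$$
at $(x^J(t),s^J(t))$, and put $\gamma_i=\frac12(\tau+|\dot z_i|)$. These quantities depend only on $J$, $t$ and the active variables.

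**Lemma 3.4.** *If the active variables are at most $b$, then $\sum_i\gamma_i\le K\tau n$. If all variables are at most $b$, then $|\dot r_i^\pm|\le\gamma_i$.*

*Proof.* We have $|\dot p_i|\le\tau/2+b\le\tau$. Lemma 3.1 gives $\|\dot z\|\le K\tau\sqrt n$, which proves the first claim. The second follows from $h_i\le\frac14$ and the identity
$$r_i^\pm=(\cosh h_i-1)p_i\pm(\sinh h_i)z_i+o_{i,j_i\pm1}-o_{i,j_i}.\qquad∎$$

Let $\mathbb P_0$ and $\mathbb E_0$ refer to independent exponentials of mean $\sigma$ *without* the truncation at $b$. The event that all of them are at most $b$ has $\mathbb P_0$-probability at least $1-3n\exp(-b/\sigma)=\frac12$. Thus $\mathbb E\le2\mathbb E_0$ on nonnegative random variables.

For $t\in(0,1)$, let $E_J(t)$ be the event that

- the active variables are at most $b$;
- $(x^J(t),s^J(t))>0$;
- at this point, $g_{ij}>u_i(t)$ for all $i$ and all $j\ne j_i$.

**Lemma 3.5.** *Fix $t\in(0,1)$. The events $E_J(t)$ are disjoint. Under $\mathbb P_0$, conditionally on $E_J(t)$ and on the active variables, slacks of different coordinates are independent. Moreover, for $\beta>0$, the conditional probability of $r_i^\pm\le\beta$ is at most*
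$$\frac{\beta}{\sigma}\quad\text{if }j_i\pm1\ne0,\qquad\qquad \frac{\beta}{t\sigma}\quad\text{in all cases}. \tag{9}$$

*Proof.* Disjointness follows from Lemma 3.2(i).

Fix the active variables, and hence the point. The inequalities for indices in the class of $j_i$ are then decided. The inequalities for another class $c$ amount to one condition $\xi_i^c>a_i^c$, with a fixed threshold $a_i^c$. Conditioning on these conditions keeps the passive variables independent. By memorylessness, $\xi_i^c-\max\{a_i^c,0\}$ is again exponential with mean $\sigma$.

A slack towards an index of class $c$ is at least $\xi_i^c-a_i^c$ when $c\ne0$, and equals $t(\xi_i^0-a_i^0)$ when $c=0$. This gives (9). ∎

Let $J(t)$ be the index vector used by the move at time $t$. Unless $t$ is a pivot time, the event $E_{J(t)}(t)$ occurs. Hence, for nonnegative random variables $Y^J$,
$$\mathbb E\big[Y^{J(t)};\ t\text{ is not a pivot time}\big]\le2\sup\mathbb E_0\big[Y^J\mid E_J(t),\text{ active variables}\big], \tag{10}$$
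where the supremum is over $J$ and the active variables. Pivot times do not affect integrals over $t$.

Put $\delta=\sigma/n^2$. Let $N$ be the number of pivots of the move, and define
$$W=\sum_{\text{pivot times }t}\#\{l:\rho_l(t)\le\delta\},\qquad \mathcal L=\int_0^1\sum_i\frac{\gamma_i}{\max\{\rho_i,\delta\}}\,dt.$$

**Lemma 3.6.** *We have*
$$\mathbb EN=O(Kn\log n),\qquad \mathbb EW=O(Kn\log^2n),\qquad \mathbb E\mathcal L=O(Kn\log^3n).$$

*Proof.* Recall that $\tau/\sigma=100\log(6n)$.

*The bound on $N$.* Just before a pivot, the slack that causes it decreases linearly to zero, at speed at most $\gamma_i$. Therefore the number of pivots in $[0,T]$ that enter a nonzero index is at most
$$\liminf_{\beta\downarrow0}\frac1\beta\int_0^T\sum_{i,\pm}\gamma_i\,\mathbf 1\{r_i^\pm\le\beta,\ j_i\pm1\ne0\}\,dt. \tag{11}$$
By Fatou's lemma, (9), (10) and Lemma 3.4, its expectation is at most $4KnT\tau/\sigma$. Every coordinate starts at index $0$, so each pivot into $0$ is preceded by a pivot out of $0$. The expected number of all pivots in $[0,T]$ is thus at most $8KnT\tau/\sigma$. Take $T=1$.

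*The bound on $W$.* Each pivot contributes at most $n$. So the pivots in $[0,1/n]$ contribute at most $8Kn\tau/\sigma$ in expectation.

For later pivots, use (11) on $(1/n,1]$, without the restriction $j_i\pm1\ne0$, and multiply the $i$th term by
$$1+\#\{l\ne i:\rho_l\le2\delta\}.$$
This factor is conditionally independent of $r_i^\pm$. Its conditional mean is at most $1+4n\delta/(t\sigma)\le5$. The expected contribution is therefore at most
$$\int_{1/n}^1\frac{20K\tau n}{t\sigma}\,dt=20Kn\,\frac\tau\sigma\log n.$$

*The bound on $\mathcal L$.* The integrand is at most $K\tau n/\delta$, so the interval $[0,n^{-2}]$ contributes at most $Kn\tau/\sigma$. By (9), the conditional mean of $1/\max\{\rho_i,\delta\}$ is at most
$$\int_\delta^\sigma\frac{2\beta}{t\sigma}\,\frac{d\beta}{\beta^2}+\int_\sigma^\infty\frac{d\beta}{\beta^2}\le\frac{1+4\log n}{t\sigma}.$$
Apply (10) and Lemma 3.4, and integrate over $[n^{-2},1]$. ∎

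### 3.3. The cost of a move

There are about $Kn$ pivots, so we cannot afford to read all coordinates at each one. We keep the point implicitly and inspect a subtree only when its slacks have changed appreciably.

**The stored matrices.** Assign to each node $B$ an *input* $\zeta_B$ of dimension at most $m$. The root has input $(1,t)$. A child $C$ of $B$, with sibling $C'$, has input
$$\zeta_C=(\zeta_B,\ V_{C'}^Tx_{C'}).$$
Define $F_{\rm root}=[f_0\ \ f_1]$ and $F_C=[F_B|_C\ \ {-U_C}]$, where $|_C$ denotes restriction to the rows in $C$. The rows of (6) in $B$ then give
$$x_B=X_B\zeta_B,\qquad X_B=(M_{BB}+D_{BB})^{-1}F_B.$$
The matrix $X_B$ depends only on the indices $j_i$ with $i\in B$. Furthermore,
$$\zeta_C=R_C\zeta_B,\qquad X_B|_C=X_CR_C,\qquad R_C=\begin{pmatrix}I\\ V_{C'}^T\,X_B|_{C'}\end{pmatrix}.$$

Each coordinate also carries a weight $\pi_i\ge0$, chosen below. Eliminating $s_i$ through $g_{i,j_i}=u_i(t)$ shows that $r_i^\pm$ is linear in $(1,t,x_i)$. Hence there is a matrix $A_B$ with
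$$A_B\zeta_B=(\pi_ir_i^\pm)_{i\in B,\,\pm}.$$
We store $R_C$ and $H_B=A_B^TA_B$. We store $X_B$ and $A_B$ only at the leaves.

**Lemma 3.7.** *The matrices $R_C$ and $H_B$ can be initialized in $O(ndm^2)$ operations. With probability one, they can be updated in $O(dm^2)$ operations after a change of one pair $(j_i,\pi_i)$.*

*Proof.* Let $\hat V_{\rm root}$ be empty, and let $\hat V_C=[\hat V_B|_C\ \ V_C]$ for a child $C$ of $B$. We also store $T_B=\hat V_B^TX_B$. Split
$$T_C=\begin{pmatrix}T_C'\\ [P_C\ \ Q_C]\end{pmatrix},$$
so that $V_C^Tx_C=P_C\zeta_B+Q_CV_{C'}^Tx_{C'}$. Then
$$Z_B\begin{pmatrix}V_C^Tx_C\\ V_{C'}^Tx_{C'}\end{pmatrix}=\begin{pmatrix}P_C\\ P_{C'}\end{pmatrix}\zeta_B,\qquad Z_B=\begin{pmatrix}I&-Q_C\\-Q_{C'}&I\end{pmatrix}. \tag{12}$$
If $(w_C,w_{C'})$ is a null vector of $Z_B$, then $x_C=X_C(0,w_{C'})$ and $x_{C'}=X_{C'}(0,w_C)$ solve $(M_{BB}+D_{BB})x_B=0$. Thus $x_B=0$, and so $w_C=V_C^Tx_C=0$ and likewise $w_{C'}=0$. Hence $Z_B$ is nonsingular, and we store its inverse.

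Equation (12) determines $R_C$ and $R_{C'}$. Moreover,
$$T_B=T_C'R_C+T_{C'}'R_{C'},\qquad H_B=R_C^TH_CR_C+R_{C'}^TH_{C'}R_{C'}. \tag{13}$$
The order of $Z_B$ is at most $\min\{2k,|B|\}$, and $R_C$ has at most $|B|$ rows besides its identity block. So node $B$ can be initialized from its children in $O(|B|m^2)$ operations. Summing over the tree gives the first claim.

Now change $(j_i,\pi_i)$. Only the nodes $B$ containing $i$, and the matrices $R_C$ of their children, are affected. At most one row of $[M_{BB}+D_{BB}\ \ F_B]$ changes, so $X_B$ changes by a matrix of rank at most one. The same then holds for $T_B$, $R_C$, $R_{C'}$ and $Z_B$. The change of $A_B$ has rank at most three, because only the two rows of coordinate $i$ change in any other way. Thus the change of $H_B$ has rank at most six.

A matrix $E$ of rank at most six can be recovered from twelve products with $E$ or $E^T$, by the range finder of [10]. Namely, the images of six independent uniform random vectors almost surely span the range of $E$. If $Y$ is an orthonormal basis of this range, then $E=Y(E^TY)^T$.

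Recompute the leaf directly and proceed upwards. At each node, update $Z_B^{-1}$ by the Sherman–Morrison formula. Then recover the changes of $R_C$, $R_{C'}$, $T_B$ and $H_B$ as just described. By (12) and (13), each required product costs $O(m^2)$. ∎

**The inspection rule.** Put $\theta=1/(2d+2)$. Every node $B$ remembers the time $t_B$ of its last *visit* and the input $\zeta_B(t_B)$. Initially all nodes are visited at $t=0$. The *lag* of $B$ at time $t$ is
$$\big\|A_B\big(\zeta_B(t)-\zeta_B(t_B)\big)\big\|.$$
Given $\zeta_B(t)$, it is computed from $H_B$ in $O(m^2)$ operations.

To *reset* coordinate $i$, we compute $\rho_i$. If $\rho_i>\delta$, we put $\pi_i=1/\rho_i$. Otherwise we put $\pi_i=0$ and call $i$ *watched*. All coordinates are reset at $t=0$.

For a watched coordinate, we compute the next time at which one of its slacks would decrease to zero under the current $J$. This costs $O(dm^2)$, by multiplying the matrices $R_C$ on its root-to-leaf path with vectors. We keep the smallest of these times.

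The move advances to the earliest of the following three events.

1. **The lag of the root reaches $\theta$.** This time is explicit, since the input of the root is $(1,t)$. Visit the root. On visiting a node, compute the inputs and lags of its children, and visit each child whose lag is at least $\theta$. Afterwards, reset all visited leaves.
2. **A watched slack reaches zero.** Proceed as in event 1, but also visit every node that contains a watched coordinate. After the resets, perform the pivot and recompute the times of the coordinates that are now watched.
3. **$t=1$.** Compute all inputs from the root downwards, and return $(x,s)$.

**Lemma 3.8.** *This procedure performs the move exactly, with probability one. Its expected cost is $O(Knk^2d^4\log^3n)$.*

*Proof.* An index or weight in $B$ changes only at a time when $B$ is visited. Such a change does not alter the current point or the current inputs. Hence the lag of $B$ is the norm of the true change, since $t_B$, of its weighted slacks.

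By construction, the root always has lag at most $\theta$. Every other node had lag at most $\theta$ at the end of the last visit of its parent.

Let $i$ be unwatched, and let $t_i$ be the time of its last reset. Split $[t_i,t]$ at the last visit times of the ancestors of $i$. There are at most $d+1$ pieces, and over each of them a slack of $i$ changes by at most $\theta/\pi_i$. Consequently,
$$|r_i^\pm(t)-r_i^\pm(t_i)|\le\tfrac12\rho_i(t_i). \tag{14}$$
So the slacks of unwatched coordinates stay positive, and no pivot is missed. This proves correctness.

Inequality (14) and $\rho_i(t_i)>\delta$ give $\pi_i\le\frac32/\max\{\rho_i(t),\delta\}$. This bound is trivial for watched coordinates. By Lemma 3.4,
$$\int_0^1\sum_i\pi_i\big(|\dot r_i^+|+|\dot r_i^-|\big)\,dt\le3\mathcal L. \tag{15}$$

Call a visit *regular* if the node has lag at least $\theta$. A regular visit of $B$ at time $t$ accounts for at least $\theta$ in the part of (15) with $i\in B$ and times in $[t_B,t]$. Hence any family of disjoint nodes receives at most $3\mathcal L/\theta$ regular visits in total.

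Apply this to each level of the tree, and separately to the leaves. There are $O(d^2\mathcal L)$ regular visits, each costing $O(m^2)$. There are $O(d\mathcal L)$ regular visits of leaves, each followed by a reset costing $O(dm^2)$.

The remaining work at a pivot is $O(dm^2)$ per watched coordinate. Such a coordinate either was watched just after the previous pivot, or has become watched since then at a regular visit. Just after a pivot, every watched coordinate has $\rho_l\le\delta$. So these coordinates number $W+O(d\mathcal L)$ over all pivots.

Including initialization and output, the total cost is
$$O\big(ndm^2+dm^2W+d^2m^2\mathcal L\big).$$
Lemma 3.6 and $m=O(kd)$ complete the proof. ∎

### 3.4. Complexity bound for the IPA

Define
$$\Gamma=\max\{\max x^0s^0,\ \max\omega\},\qquad \Lambda=\log\frac{2\Gamma}{\min x^0s^0}+\log\Big(2+\frac{n\Gamma}{\varepsilon}\Big).$$

**Lemma 3.9.** *Every move in Algorithm 1 satisfies (3), and the algorithm stops after $O(\Lambda)$ moves.*

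*Proof.* A centering step clearly satisfies (3). In a predictor step we have $a\le v_i-\nu_i\le\frac54a$ for all $i$. Here $a>0$, since otherwise $v=\nu$ and the algorithm would have stopped. Also $a\le\min v$ and $\|\hat v-v\|_\infty\le\frac38a$, so (3) holds.

Put $G=\sqrt\Gamma$. By (8), a centering step increases each $v_i$ by an amount between $\frac{15}{32}\tau$ and $\frac12\tau$. If $\Theta$ is the sum of the values of $\tau$ in the initial centering steps, then
$$\min(v-\nu)\ge-G+\tfrac{15}{32}\Theta,\qquad \max(v-\nu)\le G+\tfrac12\Theta.$$
Centering therefore ends no later than when $\Theta\ge27G$. Since $\tau$ grows by a factor of at least $47/32$ per step, this takes $O(\log(2\Gamma/\min x^0s^0))$ steps. Before the last of these steps $\max v\le14.5\,G$, so afterwards $\max v\le22G$.

By (8), a predictor step produces a vector $v^+\le v$ with
$$\tfrac{27}{32}a\le v_i^+-\nu_i\le\tfrac78a.$$
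Hence all later steps are predictor steps, and each multiplies $a$ by at most $7/8$. Throughout these steps, $a\le22G$ and
$$0\le x_is_i-\omega_i=(v_i-\nu_i)(v_i+\nu_i)\le29Ga.$$
The algorithm stops at the latest when $a\le\varepsilon/(29G\sqrt n)$. ∎

**Theorem 3.10.** *Let $M$ be a $P_*(\kappa)$-matrix given with off-diagonal rank $k$ on a partition tree of height $O(\log n)$. Let $\omega\ge0$ and $(x^0,s^0)\in\mathcal F^0$. With probability one, and without using $\kappa$, Algorithm 1 returns an $\varepsilon$-approximate solution of (1) after $O(\Lambda)$ moves. The expected number of pivots is $O(\sqrt{1+\kappa}\,n\log n\cdot\Lambda)$, and the expected number of operations is*
$$O\big(\sqrt{1+\kappa}\;n\,k^2\log^7n\cdot\Lambda\big).$$

*Proof.* Each move uses fresh random numbers. Lemmas 3.6 and 3.8 therefore bound its expected number of pivots and its expected cost conditionally on all earlier moves. Sum these bounds over the $O(\Lambda)$ moves of Lemma 3.9. ∎

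For positive weights, which is the setting of [3], the accuracy can be separated from $\kappa$.

**Corollary 3.11.** *Suppose in addition that $\omega>0$ and that $\kappa$ is known. Then an $\varepsilon$-approximate solution can be found in an expected number of*
$$O\Big(\sqrt{1+\kappa}\,nk^2\log^7n\,\log\frac{n(1+\kappa)\Gamma}{\min\{\min x^0s^0,\min\omega\}}+nk^2\log^3n\,\log\log\Big(4+\frac{\min\omega}{\varepsilon}\Big)\Big)$$
*operations.*

*Proof.* Put $\mu=\min\omega$ and $\eta=K^2\|xs-\omega\|/\mu$. Run Algorithm 1 until $\eta\le\frac12$. Then take full Newton steps, defined by
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\omega-xs.$$
When $\eta\le\frac12$ we have $\min xs\ge\mu/2$. Lemma 3.1 with $\lambda=\sqrt{s/x}$ gives $p=(\omega-xs)/(2\sqrt{xs})$ and
$$\|\Delta x\Delta s\|\le\|p\|^2+\|z\|^2\le\frac{K^2\|xs-\omega\|^2}{\mu}=\frac{\mu\eta^2}{K^2}\le\frac\mu4.$$
For $\alpha\in[0,1]$ it follows that
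$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)xs+\alpha\omega+\alpha^2\Delta x\Delta s>0.$$
So the new point lies in $\mathcal F^0$, and its value of $\eta$ is at most $\eta^2$. Each Newton system has the form (6). It is solved in $O(ndm^2)$ operations by the initialization in Lemma 3.7 and one downward pass. ∎

## 4. Examples

We report no numerical experiments. The following examples give values of $k$ for use in Theorem 3.10; in each case $M$ must also be a $P_*(\kappa)$-matrix.

**Example 1 (general matrices).** Repeated bisection of $\{1,\dots,n\}$ gives $d=\lceil\log_2n\rceil$ and $k\le n/2$. The theorem therefore applies to every $P_*(\kappa)$-WLCP with a given strictly feasible point.

**Example 2 (banded and quasiseparable matrices).** Use the same tree. If all submatrices lying strictly above or strictly below the diagonal have rank at most $r$, then $k\le r$. This includes matrices of half-bandwidth $r$.

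The two scalable test matrices of [3] are dense, but have $k=1$. Their off-diagonal entries are $2\cdot\mathbf 1\{i<j\}$ and $4\min\{i,j\}-2$, respectively. Both are positive semidefinite, so the expected cost is $O(n\log^7n\cdot\Lambda)$.

A small $k$ does not force a small $\kappa$. The lower triangular matrix with $1$ on the diagonal and $-1$ below it has $k=1$ and exponentially large handicap [6].

**Example 3 (sparse plus low rank).** Let the graph of a matrix $S$ have treewidth $w$. Every vertex set $B$ has a separator of at most $w+1$ vertices that leaves two mutually nonadjacent sets, each of size at most $2|B|/3$ [20]. Distribute the separator between these sets so as to balance them, and recurse. This gives a tree of height $O(\log n)$.

Every nonzero entry of $S_{CC'}$ has its row or its column in the separator, so this block has rank at most $w+1$. Hence $M=S+UV^T$, where $U$ and $V$ have $r$ columns, has $k\le w+1+r$. Diagonal-plus-low-rank matrices are the case $w=0$.

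## 5. Conclusions

Given a strictly feasible point and off-diagonal factorizations of rank $k$ on a tree of logarithmic height, a $P_*(\kappa)$-WLCP can be solved to accuracy $\varepsilon$ in an expected number of $O(\sqrt{1+\kappa}\,nk^2\log^7n\cdot\Lambda)$ real operations. The proof rests on two facts. Exponential offsets bound the expected relative variation of the slacks, and the cost of following the path on a partition tree is proportional to this variation.

The analysis assumes exact arithmetic. A finite-precision analysis, a deterministic version with the same cost, and an exponent of $\kappa$ below $1/2$ are left open here.
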